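\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\gb}{\bar{\gamma}}
\newcommand{\sLP}{\sigma_{\mathrm{LP}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Semidefinite Decoding Beats the LP Threshold of\\ Random Regular LDPC Codes on the Gaussian Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear programming (LP) decoding of low-density parity-check (LDPC) codes certifies that any codeword it returns is a maximum likelihood (ML) codeword. In simulations, however, it needs a higher signal-to-noise ratio than belief propagation. It has long been asked whether a tighter convex relaxation can tolerate more noise at large block lengths. We show that one can. For all degrees $3\le d_v<d_c$, on random $(d_v,d_c)$-regular codes used over the binary-input Gaussian channel, a single round of the semidefinite lift of Lov\'asz and Schrijver has a strictly larger noise threshold than LP decoding. The resulting decoder has polynomial size and keeps the ML certificate.

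The proof compares two counts. A pseudocodeword that is competitive at the LP threshold must be rigid: asymptotically, it has at least as many tight checks as nonzero coordinates. A competitive pseudocodeword that survives the lift would have strictly fewer. The second count rests on a proof that no nonzero bounded pseudocodeword on the infinite tree attains the LP threshold, and on a spectral inequality for random Tanner graphs that holds simultaneously for all bounded choices of local weights.

The gain in threshold depends only on the degrees. We do not estimate its size, and we do not show that it closes the whole gap to belief propagation.
\end{abstract}

\section{Introduction}

Convex relaxation became a method of error correction with the work of Feldman, Wainwright and Karger~\cite{FWK}. Their decoder replaces each parity check by the convex hull of its solutions, the \emph{parity polytope}, and solves the resulting linear program (LP). When the optimum is a codeword, it is provably a maximum likelihood (ML) codeword. Belief propagation (BP) offers no such certificate. On suitable low-density parity-check (LDPC) codes, LP decoding corrects a constant fraction of errors~\cite{FMSSW}, and there are explicit lower~\cite{ADS,HE} and upper~\cite{VKthr} bounds on its noise threshold.

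For some years the main objection to LP decoding was its cost. Barman, Liu, Draper and Recht~\cite{BLDR} met that objection with a decomposition method that runs about as fast as BP in their experiments. The same experiments bring a second objection into focus. On a $(3,6)$-regular code over the Gaussian channel, the waterfall of LP decoding begins about $0.4$~dB later than that of BP. Their paper ends by asking how this gap in signal-to-noise ratio (SNR) might be closed.

One response is to alter the objective, by adding a non-convex penalty~\cite{LD} or by reweighting and solving again~\cite{KDHVB}. These methods work well in simulation, but their output no longer comes with a proof of optimality. The other response is to keep the objective and shrink the feasible set, which preserves the certificate. Whether linear or semidefinite hierarchies improve LP decoding in this way was asked in~\cite{FWK} and again in~\cite{ADS}; see~\cite{GL} for the history. Tightening certainly helps on short codes. The difficulty is to find a gain that persists as the block length grows.

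In this paper we prove that such a gain exists. We apply one round of the semidefinite lift of Lov\'asz and Schrijver~\cite{LS} to the decoding LP. For every regular ensemble with $3\le d_v<d_c$, including the $(3,6)$ ensemble, there is an interval of Gaussian noise levels on which the word error rate of LP decoding tends to one while that of the lifted decoder tends to zero. To our knowledge, no relaxation of polynomial size was previously known to have a larger threshold than the LP on any of these ensembles. Our argument uses compactness, and so it gives no numerical value for the gain.

We never compute either threshold. Instead we identify two properties of the pseudocodewords that first defeat the LP. They are held in place by as many tight checks as they have nonzero coordinates, and their largest entries are arbitrarily large compared with their average entry. We then show that on a random Tanner graph these properties are incompatible with the semidefinite constraint.

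Tighter relaxations have been studied from two directions. Redundant parity checks~\cite{TS} and larger local constraints~\cite{KW} give measurable gains at short block lengths. The asymptotic results have been negative. Bazzi and Audah~\cite{BA} show that, under structural hypotheses on the Tanner graph, redundant checks do not improve the threshold on the binary symmetric channel. Closest to our work, Ghazi and Lee~\cite{GL} show that a linear number of Sherali--Adams rounds corrects only an $O(1/d_c)$ fraction of errors on random regular codes. They prove the same for the Lasserre hierarchy for infinitely many $d_c$. These bounds limit the size of a gain, but leave open whether there is one.

Several of our tools are borrowed. We use the recursive tree processes surveyed by Aldous and Bandyopadhyay~\cite{AB}. Our determinant inequality is a version of the entropy inequalities of Backhausz and Szegedy~\cite{BS1,BS2} for random regular graphs. The spectral inequality we deduce from it is related to the theorems of Friedman~\cite{Fr} and of Bordenave and Collins~\cite{BC}, and its form is modeled on Lehner's formula~\cite{Le}. It is coarser than those theorems, but it allows the weights to be chosen after the graph. The use of conditional solutions to control global correlation is in the spirit of~\cite{BRS}.

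Section~\ref{sec:bg} fixes notation. In Section~\ref{sec:lift} we define the decoder, state the main theorem, and express the LP threshold as a problem on a tree. Section~\ref{sec:crit} develops the geometry of pseudocodewords at the LP threshold. Section~\ref{sec:sdp} develops the geometry of the lifted relaxation and completes the proof. We conclude in Section~\ref{sec:concl}.

\section{Background}
\label{sec:bg}

Throughout, $d_v$ and $d_c$ are fixed integers with $3\le d_v<d_c$. A Tanner graph has $N$ variable nodes with $d_v$ sockets each and $M=Nd_v/d_c$ check nodes with $d_c$ sockets each. In the \emph{regular ensemble} the two sets of sockets are matched uniformly at random, conditioned on there being no parallel edges. We write $i\in j$ when variable $i$ takes part in check $j$. For a vector $x\in\mathbb{R}^N$ and an $N\times N$ matrix $G$, we let $x_{[j]}$ and $G_{[j]}$ be the subvector and the principal submatrix indexed by the variables of check $j$, in socket order. The $i$th column of $G$ is $G_i$. ``With high probability'' means with probability tending to one as $N\to\infty$.

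A codeword $c\in\{0,1\}^N$ is sent over the binary-input additive white Gaussian noise (AWGN) channel with noise level $\sigma$. The received vector is
\[
\gamma_i=(-1)^{c_i}(1-\sigma g_i),
\]
where the $g_i$ are independent standard Gaussians. It is a positive multiple of the vector of log-likelihood ratios, so ML decoding minimizes $\gamma^Tx$ over codewords $x$. Let $\mathbb{PP}_{d}$ be the convex hull of the even-weight vectors in $\{0,1\}^d$. The LP decoder minimizes $\gamma^Tx$ over the fundamental polytope
\[
\cP=\{x : x_{[j]}\in\mathbb{PP}_{d_c}\text{ for every check } j\}.
\]
We say that a decoder \emph{succeeds} if $c$ is its unique minimizer.

The reflection that replaces $x_i$ by $1-x_i$ wherever $c_i=1$ maps $\cP$ to itself. We may therefore take $c=0$ in the analysis. Define the \emph{slack} of variable $i$ at a check $j\ni i$, and the \emph{fundamental cone}, by
\[
s_{j,i}(x)=\sum_{l\in j,\ l\ne i}x_l-x_i,
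\qquad
\cK=\{x\ge0 : s_{j,i}(x)\ge 0\text{ for all } i\in j\}.
\]
This is the cone generated by $\cP$~\cite{VKcover}. We call its elements \emph{pseudocodewords}. Note that $\cK$ is closed under the coordinatewise truncation $x\mapsto\min(x,B)$. Finally, put
\begin{equation}
W_N(g)=\max_{x\in\cK\setminus\{0\}}\frac{g^Tx}{\|x\|_1}.
\end{equation}
Since $\gamma^Tx=\|x\|_1-\sigma g^Tx$ on $\cK$, LP decoding succeeds exactly when $\sigma W_N(g)<1$.

\section{Lifted relaxation and decoding thresholds}
\label{sec:lift}

In this section we set up the comparison between the two decoders. Section~\ref{sec:form} gives the semidefinite program and the main theorem. Section~\ref{sec:typ} collects what we need to know about the random code and the noise. Section~\ref{sec:lpthr} identifies the LP threshold.

\subsection{Semidefinite formulation}
\label{sec:form}

We introduce a symmetric $N\times N$ matrix $X$, which stands in for $xx^T$, and solve
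\begin{align}
\text{minimize}\quad&\gamma^Tx\nonumber\\
\text{subject to}\quad&\diag X=x,\qquad X\succeq xx^T,\label{eq:sdp}\\
&X_i\in x_i\cP,\qquad x-X_i\in(1-x_i)\cP\qquad\text{for all } i.\nonumber
\end{align}
The last line asks that conditioning on either value of any one bit leave a point of $\cP$. The set $\cS$ of feasible $x$ is the Lov\'asz--Schrijver relaxation $N_+(\cP)$. The program has one semidefinite constraint of order $N+1$ and $O(N^2)$ linear constraints.

The set $\cS$ contains every codeword and is contained in $\cP$. Hence an integral optimum of~\eqref{eq:sdp} is an ML codeword, whatever the code and the received vector. Reflection by a codeword acts on $(x,X)$ as it does on first and second moments, and it preserves the constraints. So here too we may take $c=0$.

\begin{theorem}
\label{thm:main}
Let $3\le d_v<d_c$. There are constants $0<\sLP<\sigma_+<\infty$, depending only on $d_v$ and $d_c$, with the following properties. Draw a code from the regular ensemble and send any codeword $c$ over the AWGN channel with a fixed noise level $\sigma$. Probabilities are over the code and the noise.
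\begin{itemize}
\item[(a)] LP decoding succeeds with high probability if $\sigma<\sLP$, and fails with high probability if $\sigma>\sLP$.
\item[(b)] The decoder~\eqref{eq:sdp} succeeds with high probability if $\sigma<\sigma_+$. More precisely, with high probability
\[
\gamma^T(x-c)\ge\Big(1-\frac{\sigma}{\sigma_+}\Big)\|x-c\|_1\qquad\text{for all }x\in\cS.
\]
\end{itemize}
\end{theorem}

The margin in (b) means that the program need not be solved exactly. Any feasible point whose cost exceeds the optimum by less than $(1-\sigma/\sigma_+)/2$ rounds to $c$.

\subsection{Typical instances}
\label{sec:typ}

An \emph{instance} is a Tanner graph together with a vector $g$. It is convenient to work with deterministic sequences of instances that behave as random ones do.

Let $\T$ be the infinite $(d_v,d_c)$-regular Tanner tree, with a root variable $o$. Given a finite Tanner graph, we choose a covering map $\phi$ from $\T$ to it by sending $o$ to a uniformly random variable and extending outward by uniformly random local bijections. The law of $\phi$ is invariant under the automorphisms of $\T$.

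If the variables are labeled from a finite alphabet $\mathcal{A}$, the \emph{type} of the labeling is the empirical distribution $\pi$ on $\mathcal{A}^{d_c}$ of the tuples seen at the checks. We write $\bar\pi$ for the average of the $d_c$ marginals of $\pi$, which is the empirical distribution of the labels. Shannon entropy, in nats, is denoted by $H$.

\begin{definition}
A sequence of instances with $N\to\infty$ is \emph{typical} if the following hold.
\begin{itemize}
\item[(T1)] For every $\rho$, all but $o(N)$ nodes have a cycle-free neighborhood of radius $\rho$.
\item[(T2)] Every $x\in\cK$ with $\|x\|_1=N$ has $\|x\|_p^p\le C_0N$. Here $p\in(1,2)$ and $C_0$ are constants fixed in the appendix.
\item[(T3)] The random field $g\circ\phi$ converges in distribution to an i.i.d.\ standard Gaussian field. For every positive integer $r$, $\|g\|_r^r/N$ converges to the $r$th absolute moment of a standard Gaussian.
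\item[(T4)] For every finite alphabet and all large $N$, the number of labelings of each type $\pi$ is at most
$\exp\big(MH(\pi)-(d_v-1)NH(\bar\pi)+\sqrt N\big)$.
\end{itemize}
\end{definition}

The next lemma turns statements about typical sequences into statements about the ensemble. We prove it in the appendix.

\begin{lemma}
\label{lem:transfer}
Let $f$ be a real-valued measurable function of the instance and let $a\in\mathbb{R}$. If no typical sequence has $\liminf f\ge a$, then there is an $a'<a$ such that $f\le a'$ with high probability.
\end{lemma}

\subsection{The LP threshold}
\label{sec:lpthr}

A \emph{bounded tree pseudocodeword} is a random pair of fields $(g,x)$ on the variables of $\T$ with three properties. Its law is invariant under automorphisms. The field $g$ is i.i.d.\ standard Gaussian. The field $x$ has nonnegative slacks and takes values in $[0,B]$ for some constant $B$. Define
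\begin{equation}
W=\sup\frac{\E[g_ox_o]}{\E[x_o]},\label{eq:W}
\end{equation}
where the supremum is over bounded tree pseudocodewords with $\E[x_o]>0$. The example $x_i=1+\mathbf{1}\{g_i>0\}$ shows that $W>0$.

We will use two constructions repeatedly. First, replacing $x$ by $\E[x\mid g]$ gives a bounded tree pseudocodeword that is an equivariant function of $g$, and it changes neither expectation in~\eqref{eq:W}. Second, suppose that $z\in\cK\cap[0,B]^N$ is given for each instance of a typical sequence. Along a subsequence, $(g\circ\phi,z\circ\phi)$ converges in distribution to a bounded tree pseudocodeword $(g,x)$. The moment condition in (T3) then gives
\begin{equation}
\|z\|_1/N\to\E[x_o],\qquad g^Tz/N\to\E[g_ox_o].\label{eq:limit}
\end{equation}

\begin{proposition}
\label{prop:lp}
The constant $W$ is finite, every typical sequence has $\limsup W_N(g)\le W$, and $W_N(g)\to W$ in probability.
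\end{proposition}

\begin{proof}
We begin with the lower bound on $W_N$. Take a bounded tree pseudocodeword in which $x$ is a function of $g$ with values in $[0,1]$ and $\E[x_o]>0$. Let $x^\rho_i$ be the conditional expectation of $x_i$ given the noise within distance $\rho$ of $i$. Then $x_o^\rho\to x_o$ in $L^2$ as $\rho\to\infty$.

On a random instance, apply this local rule at each variable whose $\rho$-neighborhood is cycle-free, and put $0$ elsewhere. Call the result $z$, and let $v_i=\max_{j\ni i}(s_{j,i}(z))_-\le1$, where $t_-=\max(-t,0)$. Short cycles are rare, and averages of local functions have variance $O(1/N)$ given the graph. So there are $\epsilon_\rho\to0$ such that, with high probability, $\|v\|_1\le\epsilon_\rho N$ and the quantities $\|z\|_1/N$ and $g^Tz/N$ are within $\epsilon_\rho$ of $\E[x_o]$ and $\E[g_ox_o]$.

To repair the violations, let $d(i,l)$ be the number of checks on a shortest path from $i$ to $l$ and set
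\[
r_i=3\max_l\,(2/3)^{d(i,l)}v_l .
\]
Variables $i,l$ in a common check satisfy $r_l\ge\frac23r_i$. Hence $s_{j,i}(r)\ge r_i/3\ge v_i$, and $z+r\in\cK$. For every $k$ we have
\[
\|r\|_1/N\le3(2/3)^k+3(d_vd_c)^k\epsilon_\rho,\qquad \|r\|_2^2\le3\|r\|_1 .
\]
Taking $k$ and then $\rho$ large makes $\|r\|_1/N$ and $|g^Tr|/N$ as small as we wish. Thus for every $a<W$ we have $W_N(g)>a$ with high probability.

Now consider a typical sequence, and let $x$ attain $W_N(g)$ with $\|x\|_1=N$. Let $q$ be the exponent conjugate to $p$. By (T2), (T3) and H\"older's inequality, $\limsup W_N(g)$ is at most a constant that depends only on the degrees. Together with Lemma~\ref{lem:transfer} and the lower bound, this shows that $W<\infty$.

At most $N/B$ entries of $x$ exceed $B$, so H\"older's inequality also gives
\[
\sum_{i:\,x_i>B}(1+|g_i|)\,x_i=O\big(B^{-1/(2q)}N\big).
\]
By~\eqref{eq:W} and~\eqref{eq:limit}, the truncation $z=\min(x,B)$ satisfies $g^Tz\le W\|z\|_1+o(N)$. Letting $B\to\infty$ gives $\limsup W_N(g)\le W$. Lemma~\ref{lem:transfer} turns this into the upper bound in probability.
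\end{proof}

Part (a) of Theorem~\ref{thm:main} follows, with $\sLP=1/W$.

\section{The geometric structure of critical pseudocodewords}
\label{sec:crit}

In this section we study the pseudocodewords that are about to defeat the LP. Section~\ref{sec:overview} describes the picture and the plan of the proof. Sections~\ref{sec:rigid} and~\ref{sec:unb} establish the two properties we need.

\subsection{Introduction to the geometry}
\label{sec:overview}

From now on we fix a typical sequence, and we pass to subsequences freely. Let $\gb=W\mathbf{1}-g$, which is proportional to the received vector at noise level $\sLP$. We use the same notation on the tree, where~\eqref{eq:W} says that every bounded tree pseudocodeword has $\E[\gb_ox_o]\ge0$. By Proposition~\ref{prop:lp},
\begin{equation}
\gb^Tz\ge-o(1)\,\|z\|_1\qquad\text{uniformly over }z\in\cK.\label{eq:nonneg}
\end{equation}
We call a sequence of vectors $y\in\cK$ \emph{critical} if $\|y\|_1=N$ and $\gb^Ty\le o(N)$. Our goal is to show that no critical sequence consists of multiples of points of $\cS$.

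For $\tau\in(0,1)$ we count the coordinates that are free to move and the checks that restrain them:
\[
n_\tau(y)=\#\{i: y_i>\tau\},\qquad
m_\tau(y)=\#\Big\{j:\ \max_{i\in j}y_i\ge\tau,\ \ \min_{i\in j}s_{j,i}(y)\le\tau\Big\}.
\]
The argument has three steps.
\begin{itemize}
\item First, a critical sequence has $n_\tau\le m_\tau+o(N)$. Otherwise it could adapt too well to a small change in the noise.
\item Second, a pseudocodeword with bounded entries and cost at most $o(N)$ has weight $o(N)$. Applied to the columns of the lifted matrix, this shows that most pairs of bits are nearly uncorrelated.
\item Third, when most pairs are nearly uncorrelated, a random graph limits how much correlation the checks can carry. Each nonzero coordinate supplies one unit of a budget. Each tight check uses at least one unit, and when $d_v\ge3$ some of the budget is always wasted. Hence $n_\tau-m_\tau$ grows linearly in $N$ for some $\tau$, contradicting the first step.
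\end{itemize}

\subsection{Critical pseudocodewords are rigid}
\label{sec:rigid}

At an exact vertex of $\cP$, a count of active constraints is elementary; see~\cite{TS}. We need such a count for every nearly optimal point.

We use two classical facts. Vaaler's theorem~\cite{Va} says that the section of $[-1,1]^N$ by an $n$-dimensional linear subspace has $n$-dimensional volume at least $2^n$. Urysohn's inequality~\cite{Pi} says that among convex bodies of a given volume, the ball has the least mean width. The unit ball of $\mathbb{R}^n$ has volume at most $(2\pi e/n)^{n/2}$. So for a subspace $U$ of large dimension $n$ and a standard Gaussian vector $\xi$,
\begin{equation}
\E\max\{\xi^Tu: u\in U,\ \|u\|_\infty\le1\}\ge n/3.\label{eq:width}
\end{equation}

\begin{lemma}[Rigidity]
\label{lem:rigid}
If $y$ is critical, then $n_\tau(y)\le m_\tau(y)+o(N)$ for every $\tau\in(0,1)$.
\end{lemma}

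\begin{proof}
Suppose that $n_\tau-m_\tau\ge\alpha N$ along a subsequence, with $\alpha>0$. Let $U$ be the space of vectors $u$ such that
\[
\gb^Tu=0,\qquad u_i=0\ \text{ if }y_i\le\tau,\qquad s_{j,i}(u)=0\ \text{ if }s_{j,i}(y)\le\tau .
\]
Only checks counted by $m_\tau$ constrain the $n_\tau$ free coordinates, and each of them imposes at most one independent equation. To see this, suppose that $a\ne b$ both have slack at most $\tau$ at $j$. Since
\[
s_{j,a}(y)+s_{j,b}(y)=2\sum_{l\in j\setminus\{a,b\}}y_l ,
\]
the vector $u$ vanishes on the rest of the check, and both equations read $u_a=u_b$. Thus $\dim U\ge\alpha N-1$. Moreover $y+u\in\cK$ whenever $u\in U$ and $\|u\|_\infty\le\tau/d_c$.

Fix $\theta>0$, draw a standard Gaussian vector $\xi$, and set $g'=(g+\theta\xi)/\sqrt{1+\theta^2}$. The maximum in~\eqref{eq:width} is $\sqrt N$-Lipschitz in $\xi$, so its variance is at most $N$. With high probability there is therefore a $u\in U$ with
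\[
\|u\|_\infty\le\tau/d_c,\qquad \xi^Tu\ge\kappa N,\qquad\text{where }\kappa=\alpha\tau/(4d_c).
\]
By (T2), $\|y\|_2\le\|y\|_p=o(N)$, so $\xi^Ty=o(N)$ in probability. By (T1), (T3) and Chebyshev's inequality, the local statistics and the moments of $g'$ converge in probability to their Gaussian values. We may thus fix $\xi$ for each $N$ so that all of these statements hold and the sequence remains typical with $g'$ in place of $g$.

Put $z=y+u$, so that $\|z\|_1\le2N$. On the one hand,
\[
(g+\theta\xi)^Tz=W\|z\|_1-\gb^Ty+\theta\xi^Ty+\theta\xi^Tu\ge W\|z\|_1+\theta\kappa N-o(N).
\]
On the other hand, Proposition~\ref{prop:lp} applied to $g'$ gives
\[
(g+\theta\xi)^Tz\le\sqrt{1+\theta^2}\,W\|z\|_1+o(N)\le W\|z\|_1+\theta^2WN+o(N).
\]
These are contradictory for $\theta<\kappa/W$.
\end{proof}

\subsection{Critical pseudocodewords are unbounded}
\label{sec:unb}

We now show that the supremum in~\eqref{eq:W} is not attained. If a bounded optimizer existed, we could find one whose branches behave independently. A rare pattern of noise could then push all the neighbors of some bit close to the upper bound. That bit would have room to rise above the bound, and this would lower the cost.

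\begin{proposition}
\label{prop:unb}
A bounded tree pseudocodeword with $\E[\gb_ox_o]\le0$ has $x=0$ almost surely.
\end{proposition}

\begin{proof}
We first record a condition for optimality. Let $x$ be a bounded tree pseudocodeword with $\E[\gb_ox_o]=0$, and put $u_i=\mathbf{1}\{\gb_i<0\}\min_{j\ni i}s_{j,i}(x)$. Then $x+u$ is a bounded tree pseudocodeword, so $\E[\gb_ou_o]\ge0$. Hence, almost surely,
\begin{equation}
\gb_o<0\quad\Longrightarrow\quad\min_{j\ni o}s_{j,o}(x)=0.\label{eq:head}
\end{equation}

Suppose now that $x'$ is a nonzero bounded tree pseudocodeword with $\E[\gb_ox_o']=0$. We may assume that it is a function of $g$ with values in $[0,1]$. We will construct another one of cost zero that violates~\eqref{eq:head}.

\medskip\noindent\emph{A regularized problem.}
For $\delta\in(0,1)$ and $L\ge1/\delta$, give variables and checks the convex energies
\[
f_i(z)=\gb_iz+\delta(z^2/2-z),\qquad
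\psi(x_{[j]})=\frac L2\sum_{i\in j}\big((s_{j,i}(x))_-\big)^2,
\]
with every variable restricted to $[0,1]$. Consider the min-sum recursion
\[
\mu_{j\to i}(z)=\min_{x_{[j]}:\,x_i=z}\Big\{\psi(x_{[j]})+\sum_{l\in j\setminus\{i\}}\Big(f_l(x_l)+\sum_{j'\ni l,\ j'\ne j}\mu_{j'\to l}(x_l)\Big)\Big\}-\text{const},
\]
normalized so that $\mu_{j\to i}(0)=0$. Let $\Lambda$ be a Lipschitz constant for $\psi$ on the cube. The convex $\Lambda$-Lipschitz functions on $[0,1]$ that vanish at $0$ form a compact set in the uniform norm. The recursion preserves this set and is continuous in the incoming messages and the noise. Feeding it i.i.d.\ messages and independent noise therefore defines a continuous map on the laws on this set. By the Schauder--Tychonoff theorem the map has a fixed point.

Consider a finite subtree that contains all the variables of each of its checks. Draw the messages entering it independently from the fixed law, draw its noise independently of them, and compute the messages inside by the recursion. The fixed-point property makes these laws consistent as the subtree grows. They define an invariant process of noise and messages on $\T$, as in~\cite{AB}.

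On each such subtree, let $x^\delta$ minimize the sum of the energies and the entering messages. The minimizer is unique because each $f_i$ is strictly convex, and the recursion makes the minimizers on different subtrees agree. Thus $(g,x^\delta)$ is invariant. Optimality in the coordinate $o$ gives
\begin{equation}
\Big(f_o'(x^\delta_o)+\sum_{j\ni o}\partial_o\psi(x^\delta_{[j]})\Big)(z-x^\delta_o)\ge0\qquad\text{for all }z\in[0,1].\label{eq:kkt}
\end{equation}

\medskip\noindent\emph{A nonzero limit of cost zero.}
For an invariant field $x$, let $\mathcal{F}(x)=\E f_o(x_o)+\frac{d_v}{d_c}\E\psi(x_{[j]})$. By invariance, an expected sum over the edges at a variable is $d_v/d_c$ times the corresponding expected sum over the edges at a check. So convexity and~\eqref{eq:kkt}, with $z=x_o'$, give
\begin{equation}
\mathcal{F}(x^\delta)\le\mathcal{F}(x')\le-\tfrac\delta2\,\E[x'_o].\label{eq:energy}
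\end{equation}
In particular $\E[\gb_ox^\delta_o]\le\delta$, and the expected squared violation of each cone inequality is $O(1/L)$.

For fixed $\delta$, every limit in distribution as $L\to\infty$ is a bounded tree pseudocodeword and so has nonnegative cost. We can therefore choose $L=L(\delta)\ge1/\delta$ such that $\E[\gb_ox_o^\delta]\ge-\delta^2$. Then~\eqref{eq:energy} gives $\E[x_o^\delta]\ge\frac12\E[x_o']-\delta$. Along a sequence $\delta\to0$, the pair $(g,x^\delta)$ converges in distribution to a bounded tree pseudocodeword $(g,x)$ with $\E[\gb_ox_o]=0$ and $\E[x_o]>0$. Let $\beta>0$ be the essential supremum of $x_o$.

\medskip\noindent\emph{A bound on the messages.}
Write $\lambda_{j,i}=L\,(s_{j,i}(x^\delta))_-$. The derivative of $\psi$ at $x^\delta_{[j]}$ in a direction $v$ is $-\sum_{i\in j}\lambda_{j,i}s_{j,i}(v)$. Whenever $\lambda_{j,i}>0$, we have $s_{j,i}(\frac12\mathbf{1}-x^\delta)\ge(d_c-2)/2\ge1$. Taking $z=1/2$ in~\eqref{eq:kkt} and averaging, we obtain
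\[
\frac{d_v}{d_c}\,\E\sum_{i\in j}\lambda_{j,i}\le\E|\gb_o|+1 .
\]
Call $l\ne o$ a \emph{neighbor} if it shares a check $j$ with $o$. Let $h_l$ be the sum of the messages that $l$ receives from its other checks, shifted to have minimum zero. Optimality in the coordinate $l$ says that $-f_l'(x_l^\delta)-\partial_l\psi(x^\delta_{[j]})$ is a subgradient of $h_l$ on $[0,1]$ at $x_l^\delta$. Hence
\[
h_l(x_l^\delta)\le|\gb_l|+1+\sum_{i\in j}\lambda_{j,i},
\]
and $\E\,h_l(x^\delta_l)$ is bounded uniformly in $\delta$.

\medskip\noindent\emph{The rare pattern.}
Let $I=(0.8\beta,1.2\beta)$, and define $\alpha>0$ by $\Pr(x_o\in I)=3\alpha$. For small $\delta$ we have $\Pr(x_l^\delta\in I)\ge2\alpha$. By Markov's inequality there is a $T$, independent of $\delta$, such that the event
\[
\mathcal{E}_l=\{h_l(z_l)\le T\text{ for some }z_l\in I\cap[0,1]\}
\]
has probability at least $\alpha$. By construction, the functions $h_l$ of the different neighbors are independent of each other and of the noise at $o$ and its neighbors.

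Put $\Gamma=5d_c(T+2)/\beta$. Consider the event that $\gb_o\le-1$ and that, for every neighbor $l$, both $\mathcal{E}_l$ and $\gb_l\in[-\Gamma-1,-\Gamma]$ hold. Its probability is at least some $\alpha'>0$ that does not depend on $\delta$. At a loss of $o(1)$ in probability we may also require that $x_o^\delta\le1.2\beta$.

On this event, fix a check $j\ni o$ and replace $x_l^\delta$ by $z_l$ at each neighbor $l\in j$. Every value at $j$ is now at most $1.2\beta$. Since $d_c\ge4$, each variable of $j$ sees at least two other values above $0.8\beta$. So the penalty at $j$ becomes zero. The replacement cannot lower the energy of the subtree formed by the checks at $o$, and therefore
\[
\sum_{l\in j\setminus\{o\}}x_l^\delta\ \ge\sum_{l\in j\setminus\{o\}}z_l-\frac{d_c(T+2)}{\Gamma}\ \ge\ 2.4\beta-0.2\beta .
\]
It follows that $s_{j,o}(x^\delta)\ge\beta$ for every $j\ni o$.

The event $\{\gb_o\le-1,\ \min_{j\ni o}s_{j,o}\ge\beta\}$ is closed. It therefore has probability at least $\alpha'$ under the limit $(g,x)$, which contradicts~\eqref{eq:head}.
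\end{proof}

By~\eqref{eq:limit}, the proposition has the following form on finite graphs.

\begin{corollary}
\label{cor:light}
Fix $B$. Along a typical sequence, if $z\in\cK\cap[0,B]^N$ and $\gb^Tz\le o(N)$, then $\|z\|_1=o(N)$.
\end{corollary}

\section{The geometric structure of the lifted relaxation}
\label{sec:sdp}

In this section we carry out the third step of the plan. Section~\ref{sec:det} converts (T4) into an inequality between determinants. Section~\ref{sec:spec} differentiates that inequality at a point where it is tight, which produces the budget. Section~\ref{sec:defect} computes how much of the budget a check uses, and Section~\ref{sec:finish} completes the proof.

\subsection{A determinant inequality}
\label{sec:det}

A \emph{block family} assigns a symmetric $d_c\times d_c$ matrix $\Sigma_{[j]}$ to each check, in such a way that all blocks containing variable $i$ have the same diagonal entry $\Sigma_{ii}$ there. Every symmetric $N\times N$ matrix gives a block family. When the blocks are positive definite, we define the Bethe approximation to the log-determinant,
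\[
\Phi(\Sigma)=\sum_j\log\det\Sigma_{[j]}-(d_v-1)\sum_i\log\Sigma_{ii}.
\]

\begin{lemma}
\label{lem:det}
Along a typical sequence, let $\Sigma$ be $N\times N$ matrices with $\Sigma\succeq C^{-1}I$ and $\Sigma_{ii}\le C$ for a constant $C$, and with Frobenius norm $\|\Sigma\|_F=o(N)$. Then
\[
\log\det\Sigma\le\Phi(\Sigma)+o(N).
\]
\end{lemma}

\begin{proof}
Let $Z$ be a centered Gaussian vector with covariance $\Sigma$. Fix $\eta>0$ and an integer $T$, and let $\hat Z_i$ be $\lfloor Z_i/\eta\rfloor$ clipped to $\mathcal{A}=\{-T,\dots,T\}$. Because $\|\Sigma\|_F^2=o(N^2)$, the cross-covariance of $Z_{[j]}$ and $Z_{[j']}$ is $o(1)$ for all but $o(N^2)$ pairs of checks. For those pairs, the joint law of $\hat Z_{[j]}$ and $\hat Z_{[j']}$ is within total variation distance $o(1)$ of the product of its marginals.

Take $k$ independent copies of $\hat Z$ and view them as one labeling from the alphabet $\mathcal{A}^k$. By Chebyshev's inequality, with probability $1-o(1)$ its type is within $o(1)$ of
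\[
\pi=\frac1M\sum_j\operatorname{law}(\hat Z_{[j]})^{\otimes k}.
\]
There are polynomially many types, so (T4) gives
\[
kH(\hat Z)\le MH(\pi)-(d_v-1)NH(\bar\pi)+o(N).
\]
By concavity of entropy, $NH(\bar\pi)\ge k\sum_iH(\hat Z_i)$. In the mixture $\pi$, the empirical distribution of the $k$ copies is a sufficient statistic for $j$, and it takes at most $(k+1)^{|\mathcal{A}|^{d_c}}$ values. Hence
\[
MH(\pi)\le k\sum_jH(\hat Z_{[j]})+M|\mathcal{A}|^{d_c}\log(k+1).
\]
We divide by $k$, and let first $N$ and then $k$ tend to infinity. This gives
\begin{equation}
H(\hat Z)\le\sum_jH(\hat Z_{[j]})-(d_v-1)\sum_iH(\hat Z_i)+o(N).\label{eq:discrete}
\end{equation}

It remains to remove the quantization. Write $\mathsf{h}$ for differential entropy, and fix $\epsilon>0$. The blocks of $\Sigma$ lie in a compact set of positive definite matrices. So for $\eta$ small and then $T$ large, uniformly in $i$, $j$ and $N$,
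\[
|H(\hat Z_{[j]})+d_c\log\eta-\mathsf{h}(Z_{[j]})|\le\epsilon,\qquad
|H(\hat Z_i)+\log\eta-\mathsf{h}(Z_i)|\le\epsilon,
\]
and $H(\lfloor Z_i/\eta\rfloor\mid\hat Z_i)\le\epsilon$. The last bound gives
\[
H(\hat Z)\ge H(\lfloor Z/\eta\rfloor)-\epsilon N\ge\mathsf{h}(Z)-N\log\eta-\epsilon N .
\]
Substitute these estimates in~\eqref{eq:discrete} and use the formula for the entropy of a Gaussian. Since $Md_c-(d_v-1)N=N$, the terms in $\log\eta$ and $\log 2\pi e$ cancel. What remains is the claim with an error $O(\epsilon N)$, and $\epsilon$ was arbitrary.
\end{proof}

\subsection{A budget for local correlation}
\label{sec:spec}

Call a symmetric $d_c\times d_c$ matrix $A$ \emph{admissible} if $z^TAz\ge\|z\|_\infty^2$ for all $z$. The identity is admissible. More generally, by the Cauchy--Schwarz inequality, so is the inverse of any positive definite matrix with unit diagonal.

\begin{lemma}
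\label{lem:spec}
Along a typical sequence, let $G\succeq0$ be $N\times N$ matrices with uniformly bounded diagonal and $\|G\|_F=o(N)$. For each check let $A^{(j)}$ be an admissible matrix, with norms bounded uniformly in $j$ and $N$. Then
\[
\sum_j\tr\big((I-A^{(j)})\,G_{[j]}\big)\le\tr G+o(N).
\]
\end{lemma}

The matrices may depend on the graph in any way. This matters because they will be built from a pseudocodeword over which we have no control.

\begin{proof}
For $t>0$, let $A$ be the symmetric $N\times N$ matrix with quadratic form
\[
z^TAz=\sum_jz_{[j]}^TA^{(j)}z_{[j]}+(t-d_v+1)\|z\|_2^2 ,
\]
and define a linear functional on block families by
\[
\ell(\Sigma)=\sum_j\tr\big(A^{(j)}\Sigma_{[j]}\big)+(t-d_v+1)\sum_i\Sigma_{ii}.
\]
Let $\tilde A$ be the bounded operator with the same quadratic form on the universal covering tree of each component of the graph. Root such a tree at a variable. Each check contributes at least the square of the value at its parent, and each variable is the parent of at least $d_v-1$ checks. Hence $\tilde A\succeq tI$. The blocks of $\tilde A^{-1}$ at different lifts of a check coincide, so they define a block family $R$ on the finite graph.

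We first claim that \emph{the derivative of $\Phi$ at $R$ is $\ell$}. Deleting a variable $i$ from the tree leaves one branch for each check $j\ni i$, and $\tilde A$ does not couple different branches. Let $\omega_{j\to i}$ be the amount that this branch subtracts in the Schur complement at $i$. Then
\[
1/R_{ii}=A_{ii}-\sum_{j\ni i}\omega_{j\to i}.
\]
Deleting all the variables of a check $j$ leaves branches of the same kind, each attached to just one of those variables. So $(R_{[j]})^{-1}$ agrees with $A^{(j)}$ off the diagonal, and its diagonal entry at $i$ is $A_{ii}-\sum_{j'\ni i,\,j'\ne j}\omega_{j'\to i}$. Consequently
\[
\sum_{j\ni i}\big((R_{[j]})^{-1}\big)_{ii}-\frac{d_v-1}{R_{ii}}=A_{ii},
\]
and the claim follows.

Next we claim that
\begin{equation}
\Phi(R)=-\sum_i(\log\tilde A)_{ii},\label{eq:bethe}
\end{equation}
where the sum takes one lift of each variable. This is a form of the identity for periodic operators on trees in~\cite{BBGSS}, and we include its short proof. We have $\ell(R)=\sum_i(\tilde A\tilde A^{-1})_{ii}=N$ for every $t$. Differentiating gives $\ell(dR/dt)=-\sum_iR_{ii}$. By the first claim, the two sides of~\eqref{eq:bethe} have the same derivative in $t$. Both equal $-N\log t+o(1)$ as $t\to\infty$, so they agree.

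Now fix $t$ and return to the finite graph, on which $A$ need not be positive. Let $\Sigma^0=\varphi(A)$, where $\varphi(\lambda)=1/\max(\lambda,t)$. The eigenvalues of $\Sigma^0$ lie between two positive constants. The entries of a fixed polynomial in $A$ at a check agree with those of the same polynomial in $\tilde A$ whenever a large enough neighborhood of the check is cycle-free. We approximate $\varphi$ and $\log\varphi$ uniformly by polynomials and use (T1) and~\eqref{eq:bethe}. This shows that $\Sigma^0_{[j]}=R_{[j]}+o(1)$ for all but $o(N)$ checks, and that
\[
\log\det\Sigma^0=\Phi(R)+o(N).
\]

Thus Lemma~\ref{lem:det} is tight at $\Sigma^0$. For fixed $\theta\in(0,1)$ it also applies to $\Sigma^0+\theta G\succeq\Sigma^0$, and we get
\begin{align*}
\Phi(R)-o(N)\le\log\det(\Sigma^0+\theta G)&\le\Phi(R+\theta G)+o(N)\\
&\le\Phi(R)+\theta\,\ell(G)+C_t\theta^2N+o(N).
\end{align*}
The last step is Taylor's theorem, and $C_t$ depends on neither $\theta$ nor $N$. Since $\theta$ is arbitrary, $\ell(G)\ge-o(N)$. Finally,
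\[
\ell(G)=(1+t)\tr G-\sum_j\tr\big((I-A^{(j)})G_{[j]}\big),
\]
and $t>0$ is arbitrary.
\end{proof}

\subsection{The defect of a check}
\label{sec:defect}

Lemma~\ref{lem:spec} suggests that we charge a positive semidefinite block $Q$ its \emph{defect},
\[
\Delta(Q)=\sup\{\tr((I-A)Q): A\text{ admissible}\}\ \ge0 .
\]

Let $Q\succeq0$ be a $d_c\times d_c$ matrix with diagonal $q$. We call it \emph{locally feasible} if, for each $k$, both $Q_k$ and $q-Q_k$ are nonnegative and have nonnegative slacks at a single check. We call it \emph{tight} if in addition $Q\neq0$ and some slack of $q$ is zero.

For a weight function $w\ge0$ on $(0,\infty)$, put $w(0)=0$ and let $Q^w=DQD$. Here $D$ is diagonal, with $D_{ii}=\sqrt{w(q_i)/q_i}$ if $q_i>0$ and $D_{ii}=0$ otherwise. Thus $Q^w$ has the correlations of $Q$ and the diagonal entries $w(q_i)$. We write $Q^{\mathbf 1}$ when $w=1$ on $(0,\infty)$.

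\begin{lemma}
\label{lem:defect}
Let $Q\ne0$ be locally feasible.
\begin{itemize}
\item[(a)] $\Delta(Q^{\mathbf 1})>0$.
\item[(b)] Suppose that $Q$ is tight, that $0\le\epsilon\max_iq_i<1$, and that $w(q_i)=1/(1-\epsilon q_i)$ whenever $q_i>0$. Then $\Delta(Q^w)\ge1+\frac\epsilon2\tr Q$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), choose $i$ with $q_i>0$. The column $Q_i$ has nonnegative slack at $i$, so $Q_{ik}>0$ for some $k\ne i$. For small $\theta>0$ the matrix $A=(I+\theta e_ie_k^T+\theta e_ke_i^T)^{-1}$ is admissible, and
\[
\tr((I-A)Q^{\mathbf 1})=2\theta\,Q^{\mathbf 1}_{ik}+O(\theta^2)>0 .
\]

For (b), let $q_a=\sum_{b\ne a}q_b$, so that $q_a=\frac12\tr Q$. Write $Q$ as the Gram matrix of vectors $v_1,\dots,v_{d_c}$ that span $\mathbb{R}^r$. For each $k$, the slacks of $Q_k$ and of $q-Q_k$ at $a$ are nonnegative and sum to zero. So both vanish, which gives $v_a=\sum_{b\ne a}v_b$. Comparing squared norms and using $Q\ge0$ entrywise, we see that the $v_b$ with $b\ne a$ are mutually orthogonal. Exactly $r$ of them are nonzero, and $v_a^Tv_i=q_i$ for every $i$.

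Let $V$ be the $r\times d_c$ matrix with columns $V_i=D_{ii}v_i$, so that $Q^w=V^TV$. Let $\Omega=(I-\epsilon v_av_a^T)^{-1}$. Then $\tr\Omega=r-1+w(q_a)$, and for $q_i>0$,
\[
V_i^T\Omega^{-1}V_i=w(q_i)(1-\epsilon q_i)=1 .
\]
By the Cauchy--Schwarz inequality, $\|V^T\zeta\|_\infty^2\le\zeta^T\Omega\zeta$ for all $\zeta\in\mathbb{R}^r$.

Every $z\in\mathbb{R}^{d_c}$ can be written uniquely as $V^T\zeta+z'$ with $Vz'=0$. For $\eta>0$, the quadratic form
\[
z^TAz=(1+\eta)\,\zeta^T\Omega\zeta+(1+1/\eta)\,\|z'\|_2^2
\]
is therefore admissible, and $\tr(AQ^w)=\tr(VAV^T)=(1+\eta)\tr\Omega$. Letting $\eta\to0$, we conclude that
\[
\Delta(Q^w)\ge\tr Q^w-\tr\Omega=1+\sum_{b\ne a,\ q_b>0}(w(q_b)-1)\ge1+\epsilon q_a .\qedhere
\]
\end{proof}

\subsection{Lifted pseudocodewords are flexible}
\label{sec:finish}

We can now do the count. The next lemma concerns only the graph, and makes no reference to the noise.

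\begin{lemma}[Flexibility]
\label{lem:flex}
Along a typical sequence, let $Y\succeq0$ have diagonal $y$ with $\|y\|_1=N$. Suppose that $Y_i\in\cK$ and $y-Y_i\in\cK$ for every $i$, and that
\begin{equation}
\max_{i:\,y_i\le B}\|Y_i\|_1=o(N)\qquad\text{for every fixed }B\ge1.\label{eq:cols}
\end{equation}
Then there are $\tau\in(0,1)$ and $\alpha>0$ such that $n_\tau(y)\ge m_\tau(y)+\alpha N$ along a subsequence.
\end{lemma}

\begin{proof}
Choose a check $j$ uniformly and list its variables in a uniformly random order. The block $Y_{[j]}$ has expected trace $d_c$. Along a subsequence it therefore converges in distribution to a random matrix $Q$, which is locally feasible. The diagonal $q$ of $Q$ is exchangeable. Since $y\in\cK$, condition (T2) gives uniform integrability, and so $\E[q_1]=1$.

We first show that every bounded continuous $w\ge0$ on $(0,\infty)$ satisfies
\begin{equation}
\frac{d_v}{d_c}\,\E\,\Delta(Q^w)\le\E\,w(q_1).\label{eq:budget}
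\end{equation}
Suppose that $w$ has compact support in $(0,\infty)$, and define $G=Y^w$ by the same diagonal scaling. Its entries are nonnegative and bounded. By~\eqref{eq:cols} they sum to $o(N^2)$, so $\|G\|_F=o(N)$.

Let $\Delta_B$ be defined like $\Delta$, with the restriction $\|A\|\le B$. Lemma~\ref{lem:spec}, applied with the best such matrix at each check, gives $\sum_j\Delta_B(G_{[j]})\le\tr G+o(N)$. Each summand is a bounded continuous function of $Y_{[j]}$. Letting $N\to\infty$ and then $B\to\infty$ proves~\eqref{eq:budget} in this case. For general $w$, multiply by continuous cutoffs equal to one on $[1/k,k]$ and apply Fatou's lemma as $k\to\infty$.

Next we claim that
\begin{equation}
\frac{d_v}{d_c}\Pr(Q\text{ is tight})<\Pr(q_1>0).\label{eq:strict}
\end{equation}
Suppose not. By Lemma~\ref{lem:defect}, $\Delta(Q^{\mathbf 1})$ is at least $1$ when $Q$ is tight, and is positive whenever $Q\ne0$. So~\eqref{eq:budget} with $w=1$ forces $Q$ to be either zero or tight, almost surely.

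Now take $w(u)=1/(1-\min(\epsilon u,\frac12))$ and let $\epsilon\to0$. Since $0\le w(u)-1\le2\epsilon u$ for $u>0$, dominated convergence gives
\[
\E\,w(q_1)=\Pr(q_1>0)+\epsilon+o(\epsilon).
\]
Since $q$ is integrable, the event $\epsilon\max_iq_i>\frac12$ has probability $o(\epsilon)$. Off this event Lemma~\ref{lem:defect}(b) applies to every tight $Q$. As $\E\tr Q=d_c$, we obtain
\[
\frac{d_v}{d_c}\,\E\,\Delta(Q^w)\ge\frac{d_v}{d_c}\Pr(Q\text{ is tight})+\frac{d_v}{2}\,\epsilon-o(\epsilon).
\]
Now~\eqref{eq:budget} gives $d_v\le2$. This contradiction proves~\eqref{eq:strict}.

Finally, the conditions defining $n_\tau$ and $m_\tau$ are open and closed, respectively. Hence
\[
\liminf\frac{n_\tau}N\ge\Pr(q_1>\tau),\qquad
\limsup\frac{m_\tau}N\le\frac{d_v}{d_c}\Pr(Q\ne0\text{ and some slack of $q$ is at most }\tau).
\]
As $\tau\to0$, these bounds converge to the two sides of~\eqref{eq:strict}. Any small enough $\tau$ will do.
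\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let
\[
W_N^+=\sup_{x\in\cS\setminus\{0\}}\frac{g^Tx}{\|x\|_1},
\]
and suppose that some typical sequence has $\liminf W_N^+\ge W$. Choose feasible pairs $(x,X)$ with $x\ne0$ and $g^Tx\ge(W-o(1))\|x\|_1$. Multiply them by $N/\|x\|_1$ to obtain $(y,Y)$. Then $y$ is critical, and the constraints of~\eqref{eq:sdp} give
\[
Y\succeq0,\qquad\diag Y=y,\qquad Y_i\in\cK\cap[0,y_i]^N,\qquad y-Y_i\in\cK .
\]
Since $\|y-Y_i\|_1\le N$, inequality~\eqref{eq:nonneg} shows that, uniformly in $i$,
\[
\gb^TY_i=\gb^Ty-\gb^T(y-Y_i)\le o(N).
\]
Corollary~\ref{cor:light}, applied to the heaviest column with $y_i\le B$, now gives~\eqref{eq:cols}. By Lemma~\ref{lem:flex}, $n_\tau(y)\ge m_\tau(y)+\alpha N$ along a subsequence. This contradicts Lemma~\ref{lem:rigid}.

So no typical sequence has $\liminf W_N^+\ge W$. By Lemma~\ref{lem:transfer} there is a $W'<W$, which we may take to be positive, such that $W_N^+\le W'$ with high probability. On that event $\gamma^Tx\ge(1-\sigma W')\|x\|_1$ for all $x\in\cS$. The theorem holds with $\sigma_+=1/W'>\sLP$.
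\end{proof}

\section{Conclusion}
\label{sec:concl}

We have shown that the LP threshold is not the limit of decoding with an ML certificate. On the AWGN channel, one semidefinite lift of the fundamental polytope strictly raises the threshold of every regular ensemble with $3\le d_v<d_c$. The reason is geometric. Gaussian noise selects rigid pseudocodewords, and on a random graph the semidefinite constraint forces the competitive ones to be flexible.

The first open question is how large the gain is, and how much more of the SNR gap of~\cite{BLDR} further rounds can recover. The second is whether there is any gain on the binary symmetric channel. Our rigidity argument perturbs the noise continuously, and our unboundedness argument uses very large log-likelihood ratios, so neither applies there. The third concerns speed. Apart from one semidefinite constraint, the inequalities in~\eqref{eq:sdp} are scaled parity polytope constraints, which makes the program a natural target for the decomposition method of~\cite{BLDR}. It has order $N^2$ variables, however, and a version of nearly linear size with the same advantage would be of real interest.

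\appendix
\section{Random instances are typical}

We check the four conditions in turn and then prove Lemma~\ref{lem:transfer}. A uniformly random matching of sockets has no parallel edges with probability bounded away from zero. So we may compute without the conditioning.

\paragraph{Conditions (T1) and (T3).}
The expected number of cycles of any fixed length is bounded, which gives (T1) in probability. Given the graph, the average over $\phi$ of a bounded local function of $g\circ\phi$ has variance $O(1/N)$. By (T1), its mean converges to the Gaussian expectation. Together with the law of large numbers for the moments, this gives (T3) in probability.

\paragraph{Condition (T2).}
The argument is close to the proof of $\ell_p$-spread for random sparse matrices in~\cite{GMM}. Put $\epsilon=1/(10d_v)$. For $v\le N/2$, let $t=\lfloor(1+\epsilon)v\rfloor+1$. The expected number of subgraphs with $v$ nodes and $t$ edges is at most
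\[
(2eN/v)^v\,2^{d_cv}\,t!\,N^{-t}\le\big(C(v/N)^{\epsilon}\big)^v
\]
for a constant $C$. For a small enough constant $\alpha>0$, the sum of these bounds over $1\le v\le\alpha N$ tends to zero. So with high probability every subgraph with $v\le\alpha N$ nodes has at most $(1+\epsilon)v$ edges. Assume that this holds.

Let $U$ be a set of at most $\alpha N/(2d_vd_c)$ variables. Form a subgraph from the checks that meet $U$, all their edges, and the set $U^+$ of all their variables. By the fractional form of Hall's theorem, each edge $(j,i)$ of this subgraph can give a share $a_{j,i}\in[0,1]$ to its check and the share $1-a_{j,i}$ to its variable, so that no node receives more than $1+\epsilon$. For $x\in\cK$, write $x(U)=\sum_{i\in U}x_i$. Summing over the edges of the subgraph and using the cone inequalities, we find
\begin{align*}
(d_v-1-\epsilon)\,x(U)&\le\sum_{(j,i)}a_{j,i}x_i\le\sum_{(j,l)}x_l\sum_{i\in j\setminus\{l\}}a_{j,i}\\
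&\le\sum_{(j,l)}x_l\,(1-a_{j,l}+\epsilon)\le(1+\epsilon+d_v\epsilon)\,x(U^+).
\end{align*}
Hence $x(U^+)\ge\frac32x(U)$, while $|U^+|\le d_vd_c|U|$.

Iterating until the set is too large gives $x(U)\le C'(|U|/N)^b\|x\|_1$ for every $U$, where $b=\log(3/2)/\log(d_vd_c)$ and $C'$ is a constant. If $\|x\|_1=N$, the $k$th largest entry of $x$ is therefore at most $C'(N/k)^{1-b}$. Since $(1-b)(1+b)<1$, condition (T2) holds with $p=1+b$ and a suitable $C_0$.

\paragraph{Condition (T4).}
There are at most $e^{NH(\bar\pi)}$ ways to label the variables with distribution $\bar\pi$. There are at most $e^{MH(\pi)}$ ways to label the check sockets with type $\pi$. The probability that the matching respects a given pair of such labelings is the reciprocal of a multinomial coefficient, and is at most $N^{O(1)}e^{-d_vNH(\bar\pi)}$. Markov's inequality and a union bound over the polynomially many types show that, for each fixed alphabet, the bound in (T4) holds with high probability.

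\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Fix a countable family of bounded continuous local functions that determines convergence in distribution. Let $\mathcal{G}_m$ be the event that (T2) holds, that the bound in (T4) holds for alphabets of size at most $m$, and that the normalized errors in (T1) and (T3) are at most $1/m$ for the first $m$ radii, test functions and moments. We have shown that each $\mathcal{G}_m$ holds with high probability.

If the conclusion of the lemma fails, then for each $m$ the probability that $f>a-1/m$ does not tend to zero. So there is an instance of length at least $m$ that lies in $\mathcal{G}_m$ and has $f>a-1/m$. These instances form a typical sequence with $\liminf f\ge a$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{FWK} J.~Feldman, M.~J.~Wainwright and D.~R.~Karger, ``Using linear programming to decode binary linear codes,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~51, 2005.

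\bibitem{FMSSW} J.~Feldman, T.~Malkin, R.~A.~Servedio, C.~Stein and M.~J.~Wainwright, ``LP decoding corrects a constant fraction of errors,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~53, 2007.

\bibitem{ADS} S.~Arora, C.~Daskalakis and D.~Steurer, ``Message-passing algorithms and improved LP decoding,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~58, 2012.

\bibitem{HE} N.~Halabi and G.~Even, ``LP decoding of regular LDPC codes in memoryless channels,'' arXiv:1002.3117.

\bibitem{VKthr} P.~O.~Vontobel and R.~Koetter, ``Bounds on the threshold of linear programming decoding,'' arXiv:cs/0602087.

\bibitem{BLDR} S.~Barman, X.~Liu, S.~C.~Draper and B.~Recht, ``Decomposition methods for large scale LP decoding,'' arXiv:1204.0556.

\bibitem{LD} X.~Liu and S.~C.~Draper, ``The ADMM penalized decoder for LDPC codes,'' arXiv:1409.5140.

\bibitem{KDHVB} A.~Khajehnejad, A.~G.~Dimakis, B.~Hassibi, B.~Vigoda and W.~Bradley, ``Reweighted LP decoding for LDPC codes,'' arXiv:1103.2837.

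\bibitem{GL} B.~Ghazi and E.~Lee, ``LP/SDP hierarchy lower bounds for decoding random LDPC codes,'' arXiv:1410.4241.

\bibitem{LS} L.~Lov\'asz and A.~Schrijver, ``Cones of matrices and set-functions and 0--1 optimization,'' \emph{SIAM J.\ Optim.}, vol.~1, 1991.

\bibitem{TS} M.~H.~Taghavi and P.~H.~Siegel, ``Adaptive methods for linear programming decoding,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~54, 2008.

\bibitem{KW} A.~Khajavirad and Y.~Wang, ``Inference in higher-order undirected graphical models and binary polynomial optimization,'' arXiv:2405.09727.

\bibitem{BA} L.~Bazzi and H.~Audah, ``Impact of redundant checks on the LP decoding thresholds of LDPC codes,'' arXiv:1411.7554.

\bibitem{AB} D.~J.~Aldous and A.~Bandyopadhyay, ``A survey of max-type recursive distributional equations,'' \emph{Ann.\ Appl.\ Probab.}, vol.~15, 2005.

\bibitem{BS1} \'A.~Backhausz and B.~Szegedy, ``On large-girth regular graphs and random processes on trees,'' \emph{Random Structures Algorithms}, vol.~53, 2018.

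\bibitem{BS2} \'A.~Backhausz and B.~Szegedy, ``On the almost eigenvectors of random regular graphs,'' \emph{Ann.\ Probab.}, vol.~47, 2019.

\bibitem{Fr} J.~Friedman, ``A proof of Alon's second eigenvalue conjecture and related problems,'' \emph{Mem.\ Amer.\ Math.\ Soc.}, vol.~195, 2008.

\bibitem{BC} C.~Bordenave and B.~Collins, ``Eigenvalues of random lifts and polynomials of random permutation matrices,'' \emph{Ann.\ of Math.}, vol.~190, 2019.

\bibitem{Le} F.~Lehner, ``Computing norms of free operators with matrix coefficients,'' \emph{Amer.\ J.\ Math.}, vol.~121, 1999.

\bibitem{BRS} B.~Barak, P.~Raghavendra and D.~Steurer, ``Rounding semidefinite programming hierarchies via global correlation,'' in \emph{Proc.\ FOCS}, 2011.

\bibitem{VKcover} P.~O.~Vontobel and R.~Koetter, ``Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes,'' arXiv:cs/0512078.

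\bibitem{Va} J.~D.~Vaaler, ``A geometric inequality with applications to linear forms,'' \emph{Pacific J.\ Math.}, vol.~83, 1979.

\bibitem{Pi} G.~Pisier, \emph{The Volume of Convex Bodies and Banach Space Geometry}, Cambridge University Press, 1989.

\bibitem{BBGSS} J.~Banks, J.~Breuer, J.~Garza-Vargas, E.~Seelig and B.~Simon, ``A useful formula for periodic Jacobi matrices on trees,'' \emph{Proc.\ Natl.\ Acad.\ Sci.\ USA}, vol.~121, 2024.

\bibitem{GMM} V.~Guruswami, P.~Manohar and J.~Mosheiff, ``$\ell_p$-spread and restricted isometry properties of random sparse biregular matrices,'' in \emph{Proc.\ CCC}, 2022.

\end{thebibliography}

\end{document}
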